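# The Minimax Reconciliation Gap in Group-Conditional Conformal Risk Control: An Even-Cycle Dichotomy and Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

With one threshold, conformal risk control (CRC) spends its risk budget up to $O(1/n)$. With one threshold per label group and a structured loss, candidates admitted for one group lower the loss of another, and part of the budget can go unused. We determine when this is unavoidable, for monotone losses under which every miss costs more than the target $\alpha$.

For disjoint groups, a deterministic symmetric threshold rule can be exactly valid and uniformly tight if and only if the spillover graph of the loss has no even directed cycle. Without one, an equilibrium rule controls the deployed risk to within $O(1/n)$. With one, every valid rule has a worst-case gap bounded away from zero at every sample size. For distance-to-set losses we compute the minimax gap up to $O(1/n)$. It is $\alpha(1-1/B)$ for ordinal loss bounded by $B$, so group-restricted calibration is minimax optimal.

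The same constant holds for overlapping ordinal models. When two groups spill over onto each other, i.i.d. sampling does not restore the $1/n$ rate: rules that are valid conditionally on an independent seed have optimal gap $n^{-1/2}$, up to a factor $\sqrt{\log n}$.

## 1 Introduction

CRC guarantees a risk of at most $\alpha$ and, without ties, of at least $\alpha-O(1/n)$. Aldirawi and Guo (2026) give each group of labels its own threshold. They retain the first guarantee, but obtain the second only for a group-restricted loss. Under ordinal or Hamming loss, a candidate admitted for one group is a useful near miss for another, so the deployed risk falls below target. They call the difference the *reconciliation gap*, bound it from below in two product-form models, and call for exactly valid procedures that are less conservative. Is the gap a defect of particular procedures, or a price of exact calibration? For which losses must it occur, and how large must it be?

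**Related work.** The one-threshold bounds are due to Angelopoulos et al. (2024). Aldirawi and Guo (2026) prove procedure-independent limits of order $1/n$ within one group by permuting a fixed sample. We use the same device, but their nonvanishing bounds concern only particular constructions. Andéol et al. (2025) and Joshi et al. (2025) calibrate several thresholds sequentially, the latter with $O(1/n)$ tightness. In both, the dependence among thresholds is acyclic. Angelopoulos (2026) treats general parameters under a stability hypothesis, and Bai and Ramdas (2026) improve a valid rule by redistributing its unused budget. For miscoverage, quantile regression gives tight control on overlapping groups (Gibbs et al., 2025; Bairaktari et al., 2025). We know of no earlier nonvanishing lower bound on the deployed gap that covers all deterministic symmetric threshold rules.

Several tools come from other fields. That multiple equilibria require a positive feedback cycle is Thomas's rule (Soulé, 2003; Banaji, 2010), and Lemma 3.1 is a comparison version of it. Our use of Ramsey's theorem follows Moran et al. (1985) and Alon et al. (2019). Walking through a lattice of type counts recalls the lower bound for deterministic symmetric auctions of Goldberg et al. (2006).

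**Contributions.** For disjoint groups we characterize the losses that admit uniformly tight deterministic calibration (Theorem 4.3). For all nearest-candidate losses we find the minimax gap, which is a bottleneck value over even cycles (Theorem 4.4). The underlying lower bound is nonasymptotic, needs no tied scores, and allows overlap. An upper bound for overlapping groups matches it in both ordinal models of Aldirawi and Guo (Corollary 5.2). Finally, we determine the rate for seeded rules up to $\sqrt{\log n}$, with a lower bound at one fixed i.i.d. law (Theorems 6.1 and 6.2).

Section 2 defines the minimax gap, Section 3 gives the equilibrium rule, and Section 4 proves the barrier. Section 5 treats overlap, and Section 6 treats i.i.d. data and seeds. Section 7 evaluates examples and Section 8 concludes.

## 2 Threshold rules and the minimax gap

### 2.1 Setup

Let $\mathcal Y$ be a set of $K$ labels, covered by groups $G_1,\dots,G_m$ with $m\ge2$. We assume that each group has a nonempty set of *private* labels $G_k^\circ=G_k\setminus\bigcup_{j\ne k}G_j$. For disjoint groups, $G_k^\circ=G_k$.

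The loss $\ell(C,y)$ is non-increasing in $C\subseteq\mathcal Y$ and satisfies

$$
\ell(C,y)=0\quad(y\in C),\qquad 0<\alpha<\ell_{\min}\le\ell(C,y)\le B\quad(y\notin C).\tag{2.1}
$$

This covers miscoverage and integer-valued distance-to-set losses whenever $\alpha<1$.

An observation is a pair $z=(s,y)$, where $s\in\mathbb R^{\mathcal Y}$ lists the candidate scores. Any fixed offset is absorbed into $s$. Thresholds $\lambda\in\overline{\mathbb R}^m$ are deployed as a union:

$$
\mathcal C_\lambda(s)=\{v:s_v+\delta\xi\le\tau_v(\lambda)\},\qquad
\tau_v(\lambda)=\max_{k:\,v\in G_k}\lambda_k,\qquad
L(z,\lambda)=\mathbb E_\xi\,\ell(\mathcal C_\lambda(s),y).
$$

Here $\delta\in[0,1/2]$ is fixed and $\xi\sim\mathrm{Unif}[0,1]$ is drawn at prediction time. The case $\delta=0$ is ordinary thresholding, and $\delta>0$ breaks ties at random. Results hold in both cases unless stated otherwise.

A *sample* is a multiset of observations. It is *regular* if $\delta>0$ or all its candidate scores are distinct. A *rule* is a measurable map $A$ from regular samples of size $n$ to $\overline{\mathbb R}^m$. Rules are thus deterministic and symmetric. Given their offsets, the Mondrian, union and direct procedures of Aldirawi and Guo are all rules.

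### 2.2 Validity and the gap

Put $N=n+1$. For a regular sample $S=\{z_1,\dots,z_N\}$, let $I_k=\{i:y_i\in G_k\}$ and $N_k=|I_k|$. When $N_k\ge1$, define

$$
R_k(A,S)=\frac1{N_k}\sum_{i\in I_k}L\bigl(z_i,A(S_{-i})\bigr).
$$

This is the deployed group-conditional risk when the data are a uniformly random ordering of $S$. Under any exchangeable law on regular samples, the group-conditional risk is a weighted average of these quantities. We therefore call $A$ *valid* if $R_k(A,S)\le\alpha$ for all $S$ and $k$. This is equivalent to risk control under all such laws (compare Bai and Ramdas, 2026, Lemma 3.1).

Tightness can be expected only when each group has data and can exhaust its budget. Call a regular sample *supported* if, for every $k$,

$$
N_k\ge\frac N{2m},\qquad\sum_{i\in I_k}\ell(\mathcal Y\setminus G_k^\circ,y_i)\ge\alpha N_k.\tag{2.2}
$$

The second condition is automatic when all observed labels are private, and in particular for disjoint groups. The *minimax reconciliation gap* is

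$$
\Gamma_n=\inf_{A\text{ valid}}\ \sup_{S\text{ supported}}\ \max_k\ \{\alpha-R_k(A,S)\},\qquad n\ge2m.
$$

## 3 Equilibrium calibration

Suppose the groups are disjoint. The *spillover graph* on $[m]$ has an arc $j\to k$, for $j\ne k$, if

$$
\ell(C\cup\{v\},y)<\ell(C,y)\quad\text{for some }v\in G_j,\ y\in G_k,\ C\subseteq\mathcal Y.
$$

Cycles are directed, and two opposite arcs form an even cycle. Let $\mathcal N_k$ consist of $k$ and its in-neighbors. Losses in group $k$ depend only on the thresholds indexed by $\mathcal N_k$.

We solve the $m$ CRC equations for the deployed loss simultaneously, with a vanishing regularizer to select a solution. For $\varepsilon\in(0,1)$, let $L^\varepsilon=L$ if $\delta>0$. If $\delta=0$, let $L^\varepsilon$ be $L$ computed with $\varepsilon$ in place of $\delta$. For a calibration sample $D$ with group counts $n_k$, consider

$$
\sum_{(s,y)\in D:\ y\in G_k}L^\varepsilon((s,y),\lambda)+B-\alpha(n_k+1)=\varepsilon\lambda_k,\qquad k\in[m].\tag{3.1}
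$$

The left sides are bounded and continuous, so Brouwer's theorem gives a solution $\lambda^\varepsilon(D)\in\mathbb R^m$.

**Lemma 3.1.** *Suppose the spillover graph has no even cycle. Let $D$ and $D'$ have the same observations outside group $k$, and let $\lambda$ and $\lambda'$ solve (3.1) for $D$ and $D'$. Then $\lambda\le\lambda'$ on $\mathcal N_k$ or $\lambda\ge\lambda'$ on $\mathcal N_k$. If $D=D'$, then $\lambda=\lambda'$.*

*Proof.* Let $U=\{j:\lambda_j>\lambda'_j\}$ and $V=\{j:\lambda_j<\lambda'_j\}$. Suppose $j\in U$ has the same data in both samples and no in-neighbor in $V$. Then the left side of equation $j$ is no larger at $\lambda$ than at $\lambda'$, while the right side is strictly larger. This is impossible, and the same argument applies to $j\in V$.

If $U\cup V$ were nonempty and each of its vertices had an in-neighbor on the other side, following arcs backward would close an even cycle. Hence either $\lambda=\lambda'$, or $D\ne D'$ and $k$ is a vertex of $U\cup V$ with no in-neighbor on the other side. The latter gives the stated comparison. ∎

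The unique solution is semialgebraic in $\varepsilon$, so each coordinate is monotone near zero (van den Dries, 1998, Chapter 3). Define

$$
A_{\rm eq}(D)=\lim_{\varepsilon\downarrow0}\lambda^\varepsilon(D)\in\overline{\mathbb R}^m.
$$

**Theorem 3.2.** *If the groups are disjoint and the spillover graph has no even cycle, then for every regular $S$ and every $k$ with $N_k\ge1$,*

$$
\alpha-\frac{(m+1)B}{N_k}\le R_k(A_{\rm eq},S)\le\alpha.
$$

The proof is in Appendix A. Removing one observation may move the thresholds a long way. What matters is that the leave-one-out thresholds are totally ordered on $\mathcal N_k$, as they are in scalar CRC.

## 4 The reconciliation barrier

When two groups can relieve each other, there may be two tight configurations. In one, the first group leaves its hard cases to the candidates of the second. In the other, the roles are reversed. We show that validity and tightness force both configurations on the same calibration sample.

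### 4.1 A lower bound for every rule

The groups may overlap here. Let $U,V\subseteq[m]$ be disjoint and nonempty. Put $O_k=\bigcup_{j\in V}G_j^\circ$ for $k\in U$, and $O_k=\bigcup_{j\in U}G_j^\circ$ for $k\in V$. For $k\in U\cup V$, choose $y_k\in G_k^\circ$ and $C_k\subseteq\mathcal Y\setminus\{y_k\}$, and set

$$
a_k=\ell(C_k\cup O_k,y_k),\qquad b_k=\ell(C_k,y_k),\qquad\rho=\max_{k\in U\cup V}\frac{a_k}{b_k}.
$$

**Theorem 4.1.** *For every valid rule $A$ and all counts $n_1+\dots+n_m=n$, there are a group $k$ and a regular sample $S$ such that*

$$
R_k(A,S)\le\rho\alpha.
$$

*All labels in $S$ are private, and $N_j=n_j+\mathbf 1\{j=k\}$ for every $j$. Consequently $\Gamma_n\ge\alpha(1-\rho)$ for all $n\ge2m$.*

We first describe the observations. Say that a score has *level* $r\in\{0,\dots,4\}$ if it lies in $(r,r+1/2)$. The *zone* of a threshold $t$ is $0$ if $t<1$, is $\lfloor t\rfloor$ if $1\le t<4$, and is $4$ otherwise. A candidate of level $r$ is surely admitted if its cutoff $\tau_v$ has zone above $r$, and surely rejected if that zone is below $r$.

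Choose $y_k\in G_k^\circ$ for the remaining groups as well. We use two types of observation with true label $y_k$.

- An *easy* observation, for any $k$, has $y_k$ at level 1 and all other candidates at level 4.
- A *hard* observation, for $k\in U\cup V$, has $C_k$ at level 0, $O_k\setminus C_k$ at level 2, $y_k$ at level 3, and all other candidates at level 4.

**Lemma 4.2.** *For every rule $A$ there is a regular pool with $N$ observations of each type such that, for size-$n$ subsamples $D$ of the pool, the zones of $A(D)$ depend only on the type counts of $D$.*

For $\delta>0$, identical copies suffice. For $\delta=0$, the lemma follows from Ramsey's theorem (Appendix B).

*Proof of Theorem 4.1.* Draw all samples from the pool. Consider calibration samples with $n_k$ observations in group $k$, of which $c_k$ are hard, where $c_k=0$ outside $U\cup V$. Let $\zeta(c)\in\{0,\dots,4\}^m$ be the zones that $A$ returns. Let $S_k^{\rm e}(c)$ and $S_k^{\rm h}(c)$ be obtained by adding one easy or one hard observation of group $k$. With $e_k$ the $k$th unit vector, the leave-one-out predictions in group $k$ are as follows.

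- In $S_k^{\rm e}(c)$, the easy observations use $\zeta(c)$ and the $c_k$ hard ones use $\zeta(c-e_k)$.
- In $S_k^{\rm h}(c)$, the $c_k+1$ hard observations use $\zeta(c)$ and the $n_k-c_k$ easy ones use $\zeta(c+e_k)$.

Put $c_k^*=\lfloor\alpha(n_k+1)/b_k\rfloor$ on $U\cup V$ and $c_k^*=0$ elsewhere. Since $b_k>\alpha$, we have $c_k^*\le n_k$. Let

$$
\Omega=\{c:\ c_k\le c_k^*\text{ for }k\in U,\quad c_k\ge c_k^*\text{ for }k\in V\}.
$$

We show that either the required sample exists or, for all $c\in\Omega$,

$$
\zeta_k(c)=3\quad(k\in V),\qquad\zeta_k(c)=1\quad(k\notin V).\tag{4.1}
$$

Use induction on $\sum_{k\in U}c_k+\sum_{k\in V}(n_k-c_k)$. Thus (4.1) holds at $c-e_k$ for $k\in U$ and at $c+e_k$ for $k\in V$, whenever these count vectors exist.

*Step 1.* Let $k\notin V$. In $S_k^{\rm e}(c)$, any hard observation of group $k$ receives exactly $C_k\cup O_k$, by (4.1) at $c-e_k$. If $\zeta_k(c)=0$, every observation of group $k$ is missed, and (2.1) contradicts validity. If $\zeta_k(c)\ge2$, the easy observations are covered. The risk is then zero for $k\notin U$, and for $k\in U$ it is

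$$
\frac{c_ka_k}{n_k+1}\le\frac{\alpha a_k}{b_k}\le\rho\alpha.
$$

In that case we stop with the required sample. Otherwise $\zeta_k(c)=1$.

*Step 2.* Let $k\in V$. In $S_k^{\rm h}(c)$, any easy observation of group $k$ is covered, by (4.1) at $c+e_k$. If $\zeta_k(c)=4$, the hard observations are covered too. The risk is then zero, and we stop.

*Step 3.* Now every coordinate of $\zeta(c)$ is at most 3, and those in $U$ equal 1. Suppose $\zeta_k(c)\le2$ for some $k\in V$. Each hard observation of group $k$ in $S_k^{\rm h}(c)$ then receives a subset of $C_k$, so

$$
R_k(A,S_k^{\rm h}(c))\ge\frac{(c_k^*+1)b_k}{n_k+1}>\alpha.
$$

This contradicts validity and completes the induction.

If the induction never stops, then $\zeta_k(c^*)=3$ for $k\in V$. If it also never stops with $U$ and $V$ exchanged, then $\zeta_k(c^*)=1$ for $k\in V$. One of the two inductions therefore stops.

Finally, take all $n_j\ge\lfloor n/m\rfloor$. For $n\ge2m$, the resulting sample is supported. ∎

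### 4.2 The dichotomy and the exact constant

**Theorem 4.3.** *Let the groups be disjoint. If the spillover graph has no even cycle, then $\Gamma_n\le2m(m+1)B/(n+1)$. If it has an even cycle, then $\inf_{n\ge2m}\Gamma_n>0$.*

*Proof.* The first claim follows from Theorem 3.2. For the second, assign the vertices of an even cycle alternately to $U$ and $V$. Let $y_k$ and $C_k$ witness the arc of the cycle that enters $k$. Monotonicity gives $a_k<b_k$, so Theorem 4.1 applies with $\rho<1$. ∎

Given the graph, the condition can be checked in polynomial time (Robertson et al., 1999).

Call $\ell$ a *nearest-candidate loss* if $\ell(C,y)=\min_{v\in C}\ell(\{v\},y)$ for nonempty $C$. No symmetry is required. For disjoint groups, define

$$
w(j,k)=\min_{v\in G_j,\ y\in G_k}\frac{\ell(\{v\},y)}{\ell(\varnothing,y)},\qquad
\theta=\min_{\mathcal Z}\ \max_{(j\to k)\in\mathcal Z}w(j,k),
$$

where $\mathcal Z$ ranges over the even cycles of the complete directed graph on $[m]$.

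A nearest-candidate loss is a *symmetric distance loss* if $d(v,y)=\ell(\{v\},y)$ is symmetric and $\ell(\varnothing,y)=B$ for all $y$. Let $d^\circ$ be the least distance between private labels of different groups.

**Theorem 4.4.** *For disjoint groups and a nearest-candidate loss,*

$$
\alpha(1-\theta)\le\Gamma_n\le\alpha(1-\theta)+\frac{2m(m+1)B}{n+1}.
$$

*For a symmetric distance loss, $\theta=d^\circ/B$. In that case, with $\delta=0$, group-restricted Mondrian CRC attains $\Gamma_n$ up to $O(1/n)$.*

*Proof.* Apply Theorem 4.1 to an optimal cycle, with $C_k=\varnothing$ and with $y_k$ attaining the weight of the entering arc. Then $\rho\le\theta$, which gives the lower bound.

For the upper bound, let $W_k$ be the union of $G_k$ and all $G_j$ with $w(j,k)<\theta$. Put $\tilde\ell(C,y)=\ell(C\cap W_k,y)$ for $y\in G_k$. This loss is monotone and satisfies (2.1). By the definition of $\theta$, its spillover graph has no even cycle.

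If $C$ is empty or has a nearest candidate in $W_k$, then $\ell(C,y)=\tilde\ell(C,y)$. Otherwise $\ell(C,y)\ge\theta\,\ell(\varnothing,y)$. Hence $\theta\tilde\ell\le\ell\le\tilde\ell$. The equilibrium rule for $\tilde\ell$ is therefore valid for $\ell$, with risk at least $\theta\{\alpha-(m+1)B/N_k\}$.

For a symmetric distance loss, the closest pair of groups gives an optimal two-cycle, and $W_k=G_k$. Then $\tilde\ell$ is the group-restricted loss. Under this loss, Mondrian CRC has risk in $[\alpha-2B/N_k,\alpha]$ on regular samples (Aldirawi and Guo, 2026, Theorem 2.3), so it can replace the equilibrium rule. ∎

The unused budget also costs set size, already with two labels.

**Corollary 4.5.** *Let $\mathcal Y=\{1,2\}$ with singleton groups. Suppose the wrong singleton costs $1$ and the empty set costs $B>1$. For even $n\ge4$ and every valid rule, there are a supported sample and a fixed threshold vector meeting both targets on it, such that the mean leave-one-out set size of the rule exceeds the mean size of that vector by at least*

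$$
\frac{\alpha(B-1)}{2B^2}-O(1/n).
$$

The proof is in Appendix B.

**Remark 4.6.** In Corollary 4.5 the four types have levels $(1,4)$, $(3,2)$, $(4,1)$ and $(2,3)$, so $s_1+s_2$ can be held constant. After rescaling, these are the usual scores of a binary classifier with one misclassified cluster in each class.

**Remark 4.7.** Approximate validity does not remove the barrier. Theorem 4.1 applies at every level $\alpha'<\ell_{\min}$. Thus no rule keeps all group risks within $(\rho\alpha',\alpha']$ on all regular samples with private labels.

## 5 Overlapping groups

With overlap, the union has a second source of slack: one group's threshold may cover the true labels of another. This slack can be removed deterministically. We adapt progressive filling from max-min fair allocation (Bertsekas and Gallager, 1992).

Let $M(z,\lambda)=\mathbb P_\xi\{y\notin\mathcal C_\lambda(s)\}$, and let $M_k^D(\lambda)$ be its sum over the observations of $D$ in group $k$. Put

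$$
T=2^{m+1}K+1,\qquad\beta_k=\bigl(\lfloor\alpha n_k/B\rfloor-T\bigr)_+.
$$

**Algorithm 1 (joint threshold sweep, $A_{\rm sw}$).**

1. Close every group with $\beta_k=0$ at threshold $+\infty$. The remaining groups are open and share one threshold $t$.
2. Lower $t$ to the least value at which $M_k^D\le\beta_k$ for every open $k$.
3. If $t=-\infty$, stop. Otherwise close, at $t$, every open group with $M_k^D=\beta_k$. Return to step 2 if any group remains open.

**Theorem 5.1.** *The rule $A_{\rm sw}$ is valid. On every supported sample,*

$$
R_k(A_{\rm sw},S)\ge\ell_{\min}\left(\frac\alpha B-\frac{2T+1}{N_k}\right)\qquad(k\in[m]).
$$

The proof is in Appendix C. For miscoverage, $\ell_{\min}=B=1$, so union deployment is tight to $O(1/n)$ with no fitted shape.

**Corollary 5.2.** *For a symmetric distance loss, let $d_{\min}$ be the least distance between distinct labels. Then*

$$
\alpha\left(1-\frac{d^\circ}B\right)\le\Gamma_n\le\alpha\left(1-\frac{d_{\min}}B\right)+O(1/n).
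$$

*The bounds match whenever some closest pair of labels is private to two different groups.*

*Proof.* Apply Theorem 4.1 to a pair attaining $d^\circ$, with $C_k=\varnothing$. Apply Theorem 5.1 with $\ell_{\min}=d_{\min}$. ∎

## 6 Independent sampling and seeded rules

The witness of Theorem 4.1 is exchangeable and depends on the rule. We now ask what remains under a fixed i.i.d. law, even when randomness is available.

A *seeded rule* is a measurable family $(A_\omega)$ of valid rules, with $\omega$ independent of the calibration and test data. Validity thus holds conditionally on $\omega$, in the way that Aldirawi and Guo require it conditionally on a fitting fold. Define $\Gamma_n^{\rm seed}$ as $\Gamma_n$, with the infimum over seeded rules and $R_k$ averaged over $\omega$.

**Theorem 6.1.** *Let $\delta>0$. Suppose there are $y_1\in G_1^\circ$ and $y_2\in G_2^\circ$ with*

$$
\ell(G_2^\circ,y_1)<\ell(\varnothing,y_1),\qquad\ell(G_1^\circ,y_2)<\ell(\varnothing,y_2).
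$$

*There are a distribution $P$ with $m+2$ atoms and a constant $\kappa>0$ with the following property. For all large $n$, under i.i.d. sampling from $P$, every seeded rule has deployed risk at most $\alpha-\kappa/\sqrt n$ in some group. Moreover, $\Gamma_n^{\rm seed}\ge\kappa/\sqrt n$.*

The law $P$ depends on neither the rule nor $n$, so the bound holds even for rules designed with knowledge of $P$.

**Theorem 6.2.** *For all groups and losses as in Section 2, $\Gamma_n^{\rm seed}=O\bigl(\sqrt{(\log n)/n}\bigr)$, with a constant depending only on $m$, $K$ and $B$.*

Both proofs are in Appendix D. Samples from $P$ are supported except with exponentially small probability, so the two bounds also match at $P$, up to $\sqrt{\log n}$. The rule in Theorem 6.2 combines noisy selection (Dwork and Roth, 2014) with propose-test-release (Dwork and Lei, 2009).

## 7 Illustrations

The table evaluates the theorems for $\alpha<1$. The first four rows use groups and losses from Aldirawi and Guo (2026). In the last three rows the groups are singletons, $B>1$, and every miss not described costs $B$.

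| Loss | Groups | $\lim_n\Gamma_n$ |
|---|---|---|
| Ordinal, five grades, $B=4$ | $\{0\},\{1,2\},\{3,4\}$ | $3\alpha/4$ |
| Ordinal to the power $r$, $B=2^r$ | $\{0,2\},\{1,2\}$ | $\alpha(1-1/B)$ |
| Ordinal, four grades, $B=3$ | $\{0,3\},\{1,3\},\{2,3\}$ | $2\alpha/3$ |
| Hamming on nonzero vectors of $\{0,1\}^3$ | $\{y:y_j=1\}$ | limit points in $[\alpha/3,2\alpha/3]$ |
| Overestimating $y$ by $u\le B$ costs $u$ | classwise | $0$ |
| Label $y+1\bmod K$ costs $1$, $K$ odd | classwise | $0$ |
| Label $y+1\bmod K$ costs $1$, $K$ even | classwise | $\alpha(1-1/B)$ |

For the second row, Aldirawi and Guo (2026, Corollary 4.9) find the product-form gap $\alpha(1-2\alpha)(1-1/B)$. Its leading term as $\alpha\downarrow0$ is therefore the limiting minimax gap over all rules, at every $\alpha<1$.

## 8 Conclusion

For disjoint label groups, even spillover cycles are the only obstruction to exactly valid and uniformly tight deterministic threshold calibration. Symmetric distance losses such as ordinal loss create these cycles, and no deterministic symmetric rule then improves the worst-case gap of group-restricted calibration by more than $O(1/n)$. This does not preclude gains on particular distributions.

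The lower bounds concern one threshold per group. They do not cover thresholds that depend on the test features or the sample order, nor randomized rules that are valid only on average over their seed. Three questions remain open: the exact constant for general monotone losses, the exact constant under overlap when $d^\circ>d_{\min}$, and the need for the logarithm in Theorem 6.2.

---

**Appendix organization.** Appendix A proves the equilibrium bounds. Appendix B contains the Ramsey reduction and the size bound. Appendix C analyzes the sweep, and Appendix D treats seeded rules.

## A Proof of Theorem 3.2

For fixed $\varepsilon$, the solution of (3.1) is bounded and unique, hence continuous in the scores. Thus $A_{\rm eq}$ is measurable.

Fix $S$ and $k$. For $i\in I_k$, write $\lambda^{\varepsilon,i}=\lambda^\varepsilon(S_{-i})$ and $\lambda^i=A_{\rm eq}(S_{-i})$. Equation $k$ reads

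$$
\sum_{l\in I_k\setminus\{i\}}L^\varepsilon(z_l,\lambda^{\varepsilon,i})+B-\alpha N_k=\varepsilon\lambda_k^{\varepsilon,i}.\tag{A.1}
$$

If $\alpha N_k<B$, then $\lambda_k^i=+\infty$. The risk is zero and both bounds hold.

Assume $\alpha N_k\ge B$. If $\lambda_k^i=+\infty$, the left side of (A.1) is eventually $B-\alpha N_k\le0$, while the right side is positive. If $\lambda_k^i=-\infty$, the left side is eventually at least $B-\alpha>0$ by (2.1), while the right side is negative. Hence $\lambda_k^i$ is finite, and the sum in (A.1) tends to $\alpha N_k-B$.

If $\delta>0$, each term converges to $L(z_l,\lambda^i)$ by continuity. Now let $\delta=0$. A candidate strictly below its limiting threshold is eventually admitted for every $\xi$, and one strictly above is eventually rejected. A candidate equal to its threshold is admitted in the limit. For small $\varepsilon$ we therefore have $L(z_l,\lambda^i)\le L^\varepsilon(z_l,\lambda^{\varepsilon,i})$, with equality unless a score of $z_l$ equals a coordinate of $\lambda^i$. Regularity allows at most $m$ such observations. In both cases,

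$$
\alpha N_k-(m+1)B\le\sum_{l\in I_k\setminus\{i\}}L(z_l,\lambda^i)\le\alpha N_k-B.\tag{A.2}
$$

By Lemma 3.1, the vectors $\lambda^{\varepsilon,i}$, $i\in I_k$, are pairwise comparable on $\mathcal N_k$. For each pair, one direction holds along a sequence $\varepsilon\downarrow0$, so the limits are comparable too. Let $\lambda^{i_-}$ and $\lambda^{i_+}$ be the least and greatest of them on $\mathcal N_k$. Monotonicity gives

$$
\sum_{l\in I_k}L(z_l,\lambda^{i_+})\le N_kR_k(A_{\rm eq},S)\le\sum_{l\in I_k}L(z_l,\lambda^{i_-}).
$$

Apply (A.2) with $i_+$ and $i_-$. The omitted term lies in $[0,B]$, which proves both bounds. ∎

## B Deferred proofs for the barrier

### B.1 Proof of Lemma 4.2

Let $\delta=0$. For every type $t$ and $i\in\mathbb N$, choose an observation $z(t,i)$ of that type, with all scores distinct across these choices. Fix an order on the types.

Color each $n$-set $\{i_1<\dots<i_n\}$ by a table. For each nondecreasing type sequence $t_1\le\dots\le t_n$, the table records the zones of $A(\{z(t_1,i_1),\dots,z(t_n,i_n)\})$. There are finitely many tables. By Ramsey's theorem, some infinite subset of $\mathbb N$ has all its $n$-subsets of one color.

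Take consecutive blocks of $N$ elements from this subset, one block $J_t$ for each type, in the chosen order. Let the pool be $\{z(t,i):i\in J_t\}$ over all types $t$. Sorting a subsample by index also sorts it by type. Its zones are therefore the entry of the common table determined by its type counts. ∎

### B.2 Proof of Corollary 4.5

Apply the proof of Theorem 4.1 with $n_1=n_2=\nu$ and $C_1=C_2=\varnothing$. Put $q=\lfloor\alpha(\nu+1)/B\rfloor$. We may take $\nu$ large. After exchanging the labels if necessary, the induction stops with $U=\{1\}$. The resulting sample has at most $q$ hard observations in group 1 and at least $q$ in group 2.

In the group where the induction stops, every prediction set is nonempty. The other group has $\nu$ observations, so validity allows it at most $\alpha\nu/B$ empty sets in expectation. The total expected size under the rule is thus at least $N-\alpha\nu/B$.

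Now fix $\lambda_1$ in zone 1 to miss $u_1=\lfloor(\alpha\nu-q)/B\rfloor$ easy observations of group 1. Fix $\lambda_2$ in zone 3 to miss $u_2=\lfloor\alpha\nu/B\rfloor$ hard observations of group 2. These numbers are expectations if $\delta>0$. The choice is possible because $0\le u_1\le\nu-q$ and $u_2\le q$.

These observations receive the empty set, and all others receive a singleton. The two group losses are at most $q+Bu_1\le\alpha\nu$ and $Bu_2\le\alpha\nu$. The total size is $N-u_1-u_2$, so the excess of the rule is at least

$$
u_1-1=\frac{\alpha\nu(B-1)}{B^2}-O(1).
$$

Divide by $N=2\nu+1$. ∎

## C Proof of Theorem 5.1

*The sweep.* Whenever $t$ is finite in step 3, some group closes. For $\delta>0$ this follows from continuity. For $\delta=0$ it follows because the budgets are integers and the miss counts are right-continuous with unit jumps. Once a group closes, the cutoffs of its labels no longer change. The output therefore satisfies

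$$
M_k^D(\lambda)\le\beta_k,\quad\text{with equality if }\lambda_k>-\infty.\tag{C.1}
$$

*Stability.* Fix a regular $S$ and put $\mu_y(\lambda)=\sum_{l:\,y_l=y}M(z_l,\lambda)$. Let $\lambda$ and $\lambda'$ be any two leave-one-out outputs. Their budgets differ by at most one in each group.

Order the groups by decreasing $\max(\lambda_k,\lambda'_k)$, and assign each label to the first group containing it. Let $D_k$ be the sum of $|\mu_y(\lambda)-\mu_y(\lambda')|$ over the labels assigned to $k$. If $\lambda_k=\lambda'_k$, then $D_k=0$.

Suppose $\lambda_k>\lambda'_k$; the reverse case is symmetric. Each label assigned to $k$ has $\tau_y(\lambda)=\lambda_k\ge\tau_y(\lambda')$, so $\mu_y(\lambda')\ge\mu_y(\lambda)$. By (C.1), allowing for the held-out observation,

$$
\sum_{y\in G_k}\{\mu_y(\lambda')-\mu_y(\lambda)\}\le\beta'_k+1-\beta_k\le2.
$$

All other labels of $G_k$ are assigned to earlier groups. Hence $D_k\le2+\sum_{j<k}D_j$, and

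$$
\sum_y|\mu_y(\lambda)-\mu_y(\lambda')|\le2^{m+1}.\tag{C.2}
$$

*Risk bounds.* Fix $i_0\in I_k$ and let $\lambda=A_{\rm sw}(S_{-i_0})$. The budget $\beta_k$ is the same for every $i_0\in I_k$. If $\beta_k=0$, the risk is zero and $\alpha N_k/B<T+2$, so both claims hold.

Assume $\beta_k>0$. The total leave-one-out miscoverage of label $y$ lies between the values of $\mu_y$ at the leave-one-out outputs with the largest and smallest $\tau_y$. By (C.2), it is within $2^{m+1}$ of $\mu_y(\lambda)$. Hence

$$
X=\sum_{i\in I_k}M(z_i,A_{\rm sw}(S_{-i}))
$$

is within $T-1$ of $\sum_{y\in G_k}\mu_y(\lambda)$, which is at most $\beta_k+1$. Thus $X\le\beta_k+T\le\alpha N_k/B$.

If $S$ is supported, (2.2) gives at least $\alpha N_k/B$ observations with labels in $G_k^\circ$. Taking $\lambda_k=-\infty$ would miss more than $\beta_k$ of them in $S_{-i_0}$. So equality holds in (C.1), and

$$
X\ge\beta_k-T+1\ge\alpha N_k/B-2T-1.
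$$

The theorem follows from $\ell_{\min}M\le L\le BM$. ∎

## D Seeded rules

### D.1 Proof of Theorem 6.1

Use the types of Section 4.1 with $U=\{1\}$, $V=\{2\}$ and $C_1=C_2=\varnothing$, taking one atom for each type. Then $\rho<1$. Under $P$, the group is uniform on $[m]$, and an observation of group $k\in\{1,2\}$ is hard with probability $\alpha/b_k$.

Fix a valid rule. Put $h=\lfloor\sqrt n\rfloor$ and $\eta=\alpha(1-\rho)/2$. Condition on calibration counts with all $n_j\ge N/(2m)$. This event has probability tending to one and is independent of the test point. Define

$$
\sigma(c)=\sum_{k=1}^m\{\alpha-R_k(A,S_k^{\rm e}(c))\}.
$$

Every term is nonnegative by validity. We show that, for large $n$,

$$
\sum_{c:\ \|c-c^*\|_\infty\le2h}\sigma(c)\ge\eta h.\tag{D.1}
$$

A *row* fixes $c_2\in[c_2^*,c_2^*+h)$ and lets $c_1$ range over $[c_1^*-2h,c_1^*+h)$. Define *columns* symmetrically. Call a row or column *quiet* if the sum of $\sigma$ along it is below $\eta$.

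Consider a quiet row. Along it, $\zeta_j\le1$ for every $j\ge3$, since otherwise group $j$ would have zero risk. If $\zeta_1(c)\ge2$ and $c_1<c_1^*-h$, then

$$
\sigma(c)\ge\alpha-\frac{c_1b_1}{n_1+1}\ge\frac{hb_1}N.
$$

The row has $h$ sites with $c_1<c_1^*-h$, and $h^2b_1/N\ge\alpha/2>\eta$. Hence $\zeta_1\le1$ at one of them.

Suppose $\zeta_1(c)\le1$ at a site of the row. If $\zeta_2(c)\le2$, the hard observations of group 2 in $S_2^{\rm h}(c)$ receive the empty set. This violates validity because $c_2\ge c_2^*$. So $\zeta_2(c)\ge3$, and a hard observation of group 1 predicted with $\zeta(c)$ has loss at most $a_1$. If the next site of the row had $\zeta_1(c+e_1)\ge2$, then

$$
R_1(A,S_1^{\rm e}(c+e_1))\le\frac{(c_1^*+h)a_1}{n_1+1}\le\rho\alpha+O(n^{-1/2}),
$$

contradicting quietness. By induction, $\zeta_1\le1$ and $\zeta_2\ge3$ at all sites of the row with $c_1\ge c_1^*$.

Symmetrically, a quiet column has $\zeta_2\le1$ at all its sites with $c_2\ge c_2^*$. Every row crosses every column at such a site. Therefore no row is quiet or no column is quiet, which proves (D.1).

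Now condition also on the test point lying in group $k$. The hard counts of the augmented sample are independent binomials, with means $c_j^*+O(1)$ and variances of order $n$. By Stirling's formula, each sample $S_k^{\rm e}(c)$ in (D.1) has probability at least $\kappa_1/n$, where $\kappa_1>0$ depends only on $P$. All other samples contribute nonnegative shortfall.

The $m$ group shortfalls thus sum to at least $\kappa_1\eta h/(2n)$ for large $n$, uniformly over valid rules. Averaging over the seed gives the first claim. The samples in (D.1) are supported, so the same weighted sum gives the bound on $\Gamma_n^{\rm seed}$. ∎

### D.2 Proof of Theorem 6.2

*Rank coordinates.* For a regular sample $S$ and $r\in\mathbb Z_{\ge0}^m$, define

$$
H_k^S(t)=\sum_{(s,y)\in S}\sum_{v\in G_k}\mathbb P_\xi(s_v+\delta\xi\le t),\qquad Q_k^S(r)=\inf\{t\in\mathbb R:H_k^S(t)\ge r_k\},
$$

$$
F_k^S(r)=\sum_{z=(s,y)\in S:\ y\in G_k}\{L(z,Q^S(r))-\alpha\},
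$$

with $\inf\varnothing=+\infty$. Regularity gives $H_k^S(Q_k^S(r))=\min(r_k,|S||G_k|)$. A prediction set changes only when some admission changes, so

$$
\sum_{z\in S}|L(z,Q^S(r))-L(z,Q^S(r'))|\le B\|r-r'\|_1.\tag{D.2}
$$

For $D=S_{-i}$ we have $H_k^S-K\le H_k^D\le H_k^S$. With $\Delta=B(mK+1)$, it follows that

$$
Q^S(r)\le Q^D(r)\le Q^S(r+K\mathbf 1),\qquad|F_k^D(r)-F_k^S(r)|\le\Delta.\tag{D.3}
$$

*The rule.* Put $\mathcal R=\{0,\dots,KN\}^m$, $\gamma=\sqrt{n/\log n}$ and $T_n=3\Delta+\gamma\log(n|\mathcal R|)$. The seed consists of independent standard exponential variables $(\omega_r)_{r\in\mathcal R}$. Let

$$
\Phi^D(r)=\max_k|F_k^D(r)+T_n|-\gamma\omega_r.
$$

Return $Q^D(r)$ if some $r$ minimizes $\Phi^D$ by a margin greater than $2\Delta$ and has $F_k^D(r)\le-\Delta$ for all $k$. Otherwise set all thresholds to $+\infty$.

*Validity.* Fix the seed and $S$. By (D.3), every leave-one-out run that selects some $r$ selects the unique minimizer $r^*$ of $\Phi^S$, and then $F_k^S(r^*)\le0$ for all $k$. If any run selects, all runs therefore return thresholds at least $Q^S(r^*)$, and $R_k\le\alpha$. If none selects, $R_k=0$.

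*Tightness.* Let $S$ be supported, and take $n$ large enough that $T_n<\alpha N/(2m)$. On the face $r_k=0$, (2.2) gives $F_k^S+T_n>0$. On the face $r_k=KN$, we have $F_k^S+T_n=T_n-\alpha N_k<0$. By the Poincaré–Miranda theorem, the multilinear interpolation of $F^S+T_n\mathbf 1$ has a zero. By (D.2), any vertex $r^\circ$ of a unit cell containing this zero has

$$
\max_k|F_k^S(r^\circ)+T_n|\le mB\le\Delta.
$$

With probability at least $1-1/n$, all $\omega_r\le\log(n|\mathcal R|)$. Comparing $r^*$ with $r^\circ$ then gives

$$
-2T_n+2\Delta\le F_k^S(r^*)\le-2\Delta\qquad(k\in[m]).
$$

Also, $\mathbb P(\omega_r>x+u)\ge e^{-u}\,\mathbb P(\omega_r>x)$ for all real $x$ and $u\ge0$. Condition on the other seed coordinates and sum over $r$. This shows that $r^*$ wins by more than $4\Delta$ with probability at least $e^{-4\Delta/\gamma}$.

On these two events, every leave-one-out run selects $r^*$. By (D.2) and (D.3), the total loss in group $k$ is then at least $\alpha N_k-2T_n$. Therefore

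$$
\alpha-\mathbb E_\omega R_k(A_\omega,S)\le\frac{2T_n}{N_k}+\alpha\left(\frac1n+\frac{4\Delta}\gamma\right)=O\left(\sqrt{\frac{\log n}n}\right).\qquad∎
$$
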